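# Limits of Universal Nonlinear Prediction via Steering

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which classes of nonlinear predictors admit a universal predictor for individual sequences, and how small its regret can be. The usual upper bounds treat the regressor as side information chosen by an adversary. In prediction, however, the regressor is the past of the sequence, and every sample spent on setting it is itself scored. We consider any continuous loss on compact spaces, and any class with uniformly fading memory whose values lie in a compact set of admissible predictions. We show that sublinear regret is achievable if and only if it is achievable with adversarial side information.

For squared error on $[-1,1]$ and predictors of order $p$ bounded by $\rho\le1$, we obtain a comparison at every horizon. If the regret per sample with side information is $r$, then the prediction regret per sample lies between $\varphi^p(r/16)$ and $r$, where $\varphi^p$ is the $p$-fold iterate of $\varphi(g)=(1-\rho)g/2+g^2/16$. A threshold model attains the lower bound at long horizons, up to absolute constants. For $\rho<1$, lengthening the horizon by a constant factor recovers any fraction below $1-\rho^2$ of the regret with side information, and $1-\rho^2$ is optimal. It follows that piecewise affine prediction with bounded coefficients, fixed order and at most $J$ regions has regret that is either $O(\ln n)$ or linear. It also follows that the leading term $(p+1)J\ln n$ of the context-tree predictor is optimal at every order.

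**Index Terms**

universal prediction, min-max regret, nonlinear autoregression, fading memory, piecewise linear.

## I. Introduction

Nonlinear autoregressive models predict a sample from the samples before it, and piecewise linear models are among the most widely used [1]. Kozat, Singer and Zeitler [2] showed that a context-tree algorithm competes with a doubly exponential family of such models on every bounded sequence. They observed that the class of all nonlinear predictors is too rich to compete with. Their lower bounds cover order one, with regions concentric about the origin. In this paper, we study the two general questions that this leaves: which classes can be competed with, and at what regret.

We use the individual-sequence formulation. The samples $x[t]$ lie in a set $\mathcal X$, and $w[t]=(x[t-1],x[t-2],\ldots)$ is the past at time $t$. The initial past $w[1]$ is arbitrary and known, and the horizon $n$ is known. The competition class $\mathcal F$ is a nonempty set of functions of the past. For a loss $\ell$ and sequential predictions $b[t]$, the min-max regret is

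$$
P_n(\mathcal F)=\inf_{\text{predictors}}\ \sup_{w[1],\,x^n}\left\{\sum_{t=1}^n\ell(b[t],x[t])-\inf_{f\in\mathcal F}\sum_{t=1}^n\ell(f(w[t]),x[t])\right\}. \tag{1}
$$

Let $S_n(\mathcal F)$ be the same quantity when $w[t]$ is replaced by an arbitrary past $z[t]$, announced before the $t$th prediction. This is the regret of regression with side information, for which there is an extensive theory [3], [4], [5].

Clearly $P_n\le S_n$, and upper bounds such as those of [2], [6] ignore the link between regressor and sequence. Lower bounds cannot ignore it. To present a chosen regressor of order $p$, the adversary must first emit $p$ prescribed samples, on which the predictor may outperform every competitor. The adversary can avoid this by making those samples random and centered on the competitor it has in mind. But then the samples reveal that competitor.

We first treat continuous losses on compact spaces, with competitors whose values lie in a compact set of admissible predictions. For a class of order $p$, we bound the limiting value of $P_n/n$ from below through the $p$-fold iterate of a single function. For classes with fading memory, this shows that $P_n=o(n)$ if and only if $S_n=o(n)$. For real-valued competitors whose values the loss distinguishes, the criterion is finiteness of the sequential fat-shattering dimension at every scale. It therefore does not depend on the loss.

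We then turn to squared error on $[-1,1]$, with competitors of order $p$ bounded by $\rho\le1$. For every $n$, we show that

$$
\varphi^p\!\left(\frac{S_n}{16n}\right)\le\frac{P_n}{n}\le\frac{S_n}{n},\qquad \varphi(g)=\kappa g+\frac{g^2}{16},\quad \kappa=\frac{1-\rho}{2}. \tag{2}
$$

If $\rho<1$, the two regrets thus have the same order of growth for every class, and their ratio is at most $16\kappa^{-p}$. If $\rho=1$, the regret per sample can fall to a power $2^p$ of its value with side information. We show that both the base $\kappa$ and the exponent $2^p$ are exact. For $\rho<1$, we also find the optimal constant, $1-\rho^2$, in the comparison of $S_n$ with $P_{Cn}$ for large $C$.

In [7], lower bounds for linear prediction are derived from Markov sources with random parameters, and [2] applies this method region by region. General history-dependent experts are studied in [8], [9]. The upper bounds of [9] decouple the history from the outcomes, and its general lower bound, for absolute loss, uses histories made of random signs.

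The closest earlier result is due to Raman, Subedi and Tewari [10]. For order one and the 0–1 loss on an arbitrary state space, they characterize sublinear regret by the Littlestone dimension. Their adversary concedes the rounds in which it sets the state. Our results do not contain theirs, since we assume continuity and compactness. In our setting a conceded sample may cost far more than the next sample earns, and $p$ such samples are needed in a row.

Section II treats general losses, and Section III treats squared error. Section IV gives matching examples, and Section V returns to piecewise linear prediction. The results concern regret, and we make no claims about computation.

## II. Universal Prediction: General Losses

Let the sample space $\mathcal X$ and the prediction space $\mathcal A$ be compact metric spaces, and let $\ell:\mathcal A\times\mathcal X\to[0,L]$ be continuous. The predictor may output a probability measure $b$ on $\mathcal A$, and it then pays the average loss $\ell(b,x)$. Write

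$$
\Delta(b,a,x)=\ell(b,x)-\ell(a,x).
$$

A prediction $a$ is *admissible* if no $b$ satisfies $\Delta(b,a,x)\le0$ for all $x$ with strict inequality for some $x$. We assume that the competitors take values in a compact set $\mathcal A_0$ of admissible predictions. This is automatic if $\mathcal A=\mathcal X$ and $\ell$ vanishes exactly on the diagonal, as squared and absolute error do. Under this assumption $P_n\ge0$, since an adversary can keep $\Delta\ge0$ against any fixed competitor.

The class is *$(p,\epsilon)$-steerable* if, for any pasts $w$ and $z$, some samples $u_1,\ldots,u_p$ appended to $w$ give a past $w'$ with

$$
|\ell(f(w'),x)-\ell(f(z),x)|\le\epsilon\qquad\text{for all } f\in\mathcal F,\ x\in\mathcal X. \tag{3}
$$

A class has *order $p$* if its members depend only on the last $p$ samples. Such a class is $(p,0)$-steerable. A class has *fading memory* (compare [11]) if for every $\epsilon>0$ there is a $p$ such that (3) holds whenever $w'$ and $z$ agree in their last $p$ samples.

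The cost of steering is described by

$$
\Phi(g)=\min_{a\in\mathcal A_0,\ u\in\mathcal X,\ b}\ \max\Big\{\max_x\Delta(b,a,x),\ \Delta(b,a,u)+g\Big\}. \tag{4}
$$

This is what an adversary can secure from one sample when a prescribed value $u$ earns it a bonus $g$. The minimum is attained by compactness, so admissibility gives $\Phi(g)>0$ for $g>0$. This is the dual form of Stein's condition for admissibility [12]. Also, $\Phi$ is continuous and nondecreasing. We write $\Phi^p$ for its $p$-fold iterate.

We use two dimensions, each of which is at least $0$ exactly when the class is nonempty. For $\gamma>0$, put

$$
\mathcal G[z,b,x]=\{f\in\mathcal G:\Delta(b,f(z),x)\ge\gamma\}.
$$

Then $\dim_\gamma\mathcal G\ge k+1$ means that there is a past $z$ such that, for every $b$, some $x$ gives $\dim_\gamma\mathcal G[z,b,x]\ge k$. This is a variant of the sequential minimax dimension of [13].

For real-valued classes, $\mathrm{fat}_\alpha\mathcal G\ge k+1$ means that, for some $z$ and $s$, the subclasses $\{f(z)\ge s+\alpha/2\}$ and $\{f(z)\le s-\alpha/2\}$ both have $\mathrm{fat}_\alpha\ge k$. This is the sequential fat-shattering dimension [3]. In both definitions we call $z$ a *root*.

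**Theorem 1:** *Let $\ell$ be a continuous loss on compact metric spaces, and let $\mathcal F$ take values in a compact set of admissible predictions. If $\mathcal F$ is $(p,\epsilon)$-steerable and $\sigma=\limsup_n S_n/n>\epsilon$, then*

$$
\liminf_{n\to\infty}\frac{P_n}{n}\ \ge\ \frac{\Phi^p(\sigma-\epsilon)}{p+1}\ >\ 0.
$$

**Theorem 2:** *Let the loss and the values be as in Theorem 1, and let $\mathcal F$ have fading memory. Then the following are equivalent:*

1. *$P_n(\mathcal F)=o(n)$.*
2. *$S_n(\mathcal F)=o(n)$.*
3. *$\dim_\gamma\mathcal F<\infty$ for every $\gamma>0$.*

*If they fail, then $\liminf_nP_n/n>0$. If moreover $\mathcal A_0\subset\mathbb R$ and distinct $a\in\mathcal A_0$ have distinct functions $\ell(a,\cdot)$, they are also equivalent to finiteness of $\mathrm{fat}_\alpha\mathcal F$ for every $\alpha>0$.*

### A. Proof of Theorem 1

We begin with two properties of the dimensions. The second uses the expert construction of [14].

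**Lemma 1:** *(a) For either dimension and $k_1,k_2\ge0$, if $\mathcal G_1\cup\mathcal G_2$ has dimension at least $k_1+k_2$, then $\mathcal G_1$ has dimension at least $k_1$ or $\mathcal G_2$ has dimension at least $k_2$. (b) If $\dim_\gamma\mathcal F<\infty$, then $\limsup_nS_n/n\le\gamma$.*

For (a), note that both dimensions are monotone in the class, and use induction on $k_1$. If $k_1=0$, then either $\mathcal G_1$ is nonempty or $\mathcal G_2$ is the whole union. Otherwise, apply the statement for $(k_1-1,k_2)$ to each subclass supplied by the definition at a root. If one of them meets $\mathcal G_2$ in dimension at least $k_2$, we are done. If not, all of them meet $\mathcal G_1$ in dimension at least $k_1-1$, and the same root serves for $\mathcal G_1$.

For (b), let $k=\dim_\gamma\mathcal F$. For each nonempty $\mathcal G\subseteq\mathcal F$ and each $z$, there is a prediction $b(\mathcal G,z)$ such that $\mathcal G[z,b(\mathcal G,z),x]$ has smaller dimension than $\mathcal G$ for every $x$. To each set of at most $k$ times, associate an expert that starts with $\mathcal G=\mathcal F$ and predicts $b=b(\mathcal G,z[t])$. At the listed times it replaces $\mathcal G$ by $\mathcal G[z[t],b,x[t]]$, if this is nonempty.

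Fix $f$ and the data. Updating exactly when $\Delta(b,f(z[t]),x[t])\ge\gamma$ keeps $f$ in $\mathcal G$, so this happens at most $k$ times. Hence some expert has regret at most $\gamma n+kL$ against $f$. There are at most $(n+1)^k$ experts, and exponential weighting adds at most $L\sqrt{nk\ln(n+1)/2}$ [15, Theorem 2.2]. This proves the lemma.

Now suppose that $\gamma>\epsilon$ and $\dim_\gamma\mathcal F=\infty$. Put $g_p=\gamma-\epsilon$ and $g_{j-1}=\Phi(g_j)$, and fix $0<\beta<g_0$. By uniform continuity, there is a set $\mathcal X_0$ of $M$ points such that

$$
\max_{x\in\mathcal X_0}\Delta(b,a,x)\ge\max_{x\in\mathcal X}\Delta(b,a,x)-\beta\qquad\text{for all } a,b. \tag{5}
$$

Fix a predictor and any history. We claim that if $\dim_\gamma\mathcal G\ge(pM+1)k+1$, then there are a continuation of at most $p+1$ samples and a subclass $\mathcal G'\subseteq\mathcal G$ of dimension at least $k$ with the following property. On that continuation, the predictor's excess loss over each $f\in\mathcal G'$ is at least $g_0-\beta$.

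Take a root $z$ of $\mathcal G$, and samples $u_1,\ldots,u_p$ as in (3). We remove competitors as we proceed. Before step $j$, the accumulated excess over each remaining competitor will be at least $g_0-g_{j-1}$. At step $j\le p$, let $w$ be the current past and $b$ the prediction. Let $\mathcal E_j$ consist of the remaining $f$ with $\max_x\Delta(b,f(w),x)\ge g_{j-1}$.

- If $\dim_\gamma\mathcal E_j\ge Mk$, then (5) and Lemma 1(a) give an $x\in\mathcal X_0$ and a subclass of $\mathcal E_j$, of dimension at least $k$, on which $\Delta(b,f(w),x)\ge g_{j-1}-\beta$. Emit $x$ and stop.
- Otherwise, remove $\mathcal E_j$ and emit $u_j$. Since $\Phi(g_j)=g_{j-1}$, definition (4) gives $\Delta(b,f(w),u_j)\ge g_{j-1}-g_j$ for every remaining $f$. The bound on the accumulated excess is preserved.

If all $p$ samples have been emitted, let $b$ be the next prediction. Emit an $x$ with $\dim_\gamma\mathcal G[z,b,x]\ge pMk+k$. By Lemma 1(a), removing $\mathcal E_1,\ldots,\mathcal E_p$ from this subclass leaves dimension at least $k$. By (3), the last sample adds at least $\gamma-\epsilon=g_p$ to the excess over each of its members. This proves the claim.

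Since $\dim_\gamma\mathcal F$ is infinite, we can apply the claim any fixed number of times with nested subclasses, and choose $f$ in the last one. The first $n$ samples consist of at least $\lfloor n/(p+1)\rfloor$ complete continuations and at most $p$ further samples. Hence

$$
P_n\ge\lfloor n/(p+1)\rfloor\,\big(\Phi^p(\gamma-\epsilon)-\beta\big)-pL. \tag{6}
$$

By Lemma 1(b), this applies to every $\gamma\in(\epsilon,\sigma)$. Divide by $n$ and let $n\to\infty$, then $\beta\to0$, and then $\gamma\to\sigma$. ■

### B. Proof of Theorem 2

Statement 3 implies 2 by Lemma 1(b), and 2 implies 1 because $0\le P_n\le S_n$. If $\dim_\gamma\mathcal F=\infty$, fading memory makes $\mathcal F$ $(p,\gamma/2)$-steerable for some $p$, and (6) gives linear regret. It remains to compare the dimensions.

Suppose that $\mathrm{fat}_\alpha\mathcal F=\infty$. There is a $\gamma>0$ such that, for all $b$ and all $a,a'\in\mathcal A_0$ with $|a-a'|\ge\alpha$, at least one of $\max_x\Delta(b,a,x)$ and $\max_x\Delta(b,a',x)$ is at least $2\gamma$. Otherwise compactness would give a triple for which both are nonpositive. Admissibility would then force $\ell(a,\cdot)=\ell(b,\cdot)=\ell(a',\cdot)$.

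Take $\beta=\gamma$ in (5), and let $\mathrm{fat}_\alpha\mathcal G\ge Mk+1$, with root $z$. For each $b$, one of the two branches at $z$ is covered by the classes $\mathcal G[z,b,x]$, $x\in\mathcal X_0$. One of these classes has $\mathrm{fat}_\alpha\ge k$. Iterating shows that $\dim_\gamma\mathcal F=\infty$.

Conversely, suppose that $\dim_\gamma\mathcal F=\infty$. Choose $\alpha$ so that values within $3\alpha$ of each other have losses differing by less than $\gamma$. Cover $\mathcal A_0$ by $M'$ intervals of length $\alpha$. Let $\dim_\gamma\mathcal G\ge M'k+1$, with root $z$. Call an interval heavy if the members of $\mathcal G$ with $f(z)$ in it form a class with $\dim_\gamma\ge k$.

By Lemma 1(a) there is a heavy interval. Choose $a\in\mathcal A_0$ in it. For some $x$, the class $\mathcal G[z,a,x]$ has dimension at least $M'k$, and all its values at $z$ are farther than $3\alpha$ from $a$. So there is a second heavy interval, at distance more than $\alpha$ from the first. Iterating shows that $\mathrm{fat}_\alpha\mathcal F=\infty$. ■

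## III. Universal Prediction: Squared Error

Theorem 1 does not compare sublinear rates of regret. To do so, we must account for the information that steering reveals. From now on, unless stated otherwise, $\mathcal X=[-1,1]$ and $\ell(a,x)=(x-a)^2$. By convexity, we may take predictions to be nonrandom and in $[-1,1]$. For an amplitude bound $A_x$, all regrets scale by $A_x^2$.

Let $\kappa$ and $\varphi$ be as in (2). For $\mathcal A_0=[-\rho,\rho]$ and $0\le g\le4$, the minimum in (4) is attained at $a=-\rho$, $u=1$, $b=a+g/4$, and it equals $\varphi(g)$. This explains the form of $\varphi$, although the proofs do not use it.

**Theorem 3:** *Under squared error on $[-1,1]$, let $\mathcal F$ be $(p,\epsilon)$-steerable and bounded by $\rho\le1$. For every $n$ with $r=S_n/n-\epsilon>0$,*

$$
P_n/n\ \ge\ \varphi^p(r/16).
$$

**Theorem 4:** *Under squared error on $[-1,1]$, let $\mathcal F$ be $(p,0)$-steerable and bounded by $\rho<1$. For $0<q<(1-\rho)/2$ and $N\ge n/q^{p+1}$,*

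$$
P_N\ \ge\ (1-\rho^2-6q)\,S_n.
$$

For a class of order $p$, Theorem 3 gives both

$$
P_n\ge\frac{\kappa^p}{16}S_n\qquad\text{and}\qquad \frac{P_n}{n}\ge16\left(\frac{S_n}{256\,n}\right)^{2^p}.
$$

Many classes that reach $\pm1$ are closed under $f\mapsto f/2$. For these, scaling the samples gives $S_n(\mathcal F/2)\ge S_n(\mathcal F)/4$. Theorem 3 applied to $\mathcal F/2$ then yields the following.

**Corollary 1:** *Under squared error on $[-1,1]$, if $\mathcal F$ has order $p$, is bounded by $1$, and contains $f/2$ whenever it contains $f$, then $4^{-p-3}S_n\le P_n\le S_n$.*

Thus min-max regression rates for bounded Hölder, Sobolev, Besov and kernel balls of fixed order are also the prediction rates, with no logarithmic factor lost.

### A. A least favorable regression sequence

We first record the dual form of $S_n$, by the standard argument of [16].

**Lemma 2:** *For every $V<S_n$, there are a random $Y\in\{\pm1\}^n$, pasts $z_t$ determined by $Y^{t-1}$, and a competitor $f\in\mathcal F$ determined by $Y$, such that*

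$$
E\sum_{t=1}^n\big[1-\mu_t^2-(Y_t-f(z_t))^2\big]\ge V,\qquad \mu_t=E[Y_t\mid Y^{t-1}]. \tag{7}
$$

To prove this, consider the game with labels $\pm1$. Its terminal value is $v_n=-\inf_f\sum_t(y_t-f(z_t))^2$. With the history suppressed, the earlier values are

$$
v_{t-1}=\sup_{z_t}\min_{b}\max_{y_t=\pm1}\big[(y_t-b)^2+v_t\big]=\sup_{z_t}\max_{|\mu|\le1}\big[1-\mu^2+E_\mu v_t\big].
$$

Here $E_\mu$ averages over $y_t=\pm1$ with mean $\mu$, and the equality is the minimax theorem. Playing the minimizing $b$ guarantees regret at most $v_0$ on binary labels.

For real labels, round each label independently and without bias to $\pm1$. Predict the average, over the roundings, of this strategy's prediction. The excess loss $b^2-2by-f^2+2fy$ is convex in $b$ and affine in $y$, so the regret is still at most $v_0$. Hence $S_n\le v_0$. Choosing near-maximizers in the recursion, and a near-minimizing $f$ at the end, gives (7). ■

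### B. Algorithmic description of the source

We now convert the regression sequence of Lemma 2 into a single sequence of samples. Choose a threshold $\tau\ge0$. For $j=1,\ldots,p$, choose $q_j>0$ and $c_j\in[0,\rho]$ with $c_j+2q_j<1$. Put

$$
\eta=\min_j\,(1+c_j)(1-c_j-2q_j).
$$

The source draws $Y$, and hence $f$, in secret. It starts from any fixed past and keeps a public *record* $\mathcal R$. The record lists all emitted samples, the flags "hit" and "miss" defined below, and all disclosed labels. For each round $t=1,\ldots,n$, the source proceeds as follows.

1. Compute $\nu=E[Y_t\mid\mathcal R]$ and the gain
$$G=E\big[1-\nu^2-(Y_t-f(z_t))^2\mid\mathcal R\big]-\epsilon.$$
If $G<\tau$, disclose $Y_t$ without emitting a sample. The round is then *skipped*.
2. Otherwise, begin an *attempt*. Take $u_1,\ldots,u_p$ that steer the current past toward $z_t$ as in (3). For $j=1,\ldots,p$, let $w$ be the current past, and let $m$ be $f(w)$ clipped to $[-c_j,c_j]$.
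   - With probability $q_j$, emit $u_j$, flag a hit, and continue.
   - With probabilities $\tfrac12\big(1-q_j\pm(m-q_ju_j)\big)$, emit $\pm1$, flag a miss, and return to step 1 with the same $t$.
3. After $p$ consecutive hits, emit $Y_t$. The round is then *played*.

Given $Y$ and the record, a sample in step 2 has mean $m$. A hit has the same probability for every $Y$, so it leaves the posterior of $Y$ unchanged. In particular, $G\ge\tau$ still holds in step 3.

Each attempt succeeds with probability $\omega=q_1\cdots q_p$. Its expected length is at most $2$, because $q_j<1/2$. If $K$ is the number of attempts and $T$ the number of samples, then

$$
\omega\,EK=E[\text{number of played rounds}]\le n,\qquad ET\le2\,EK. \tag{8}
$$

There are only countably many possible records, so no question of measurability arises. Define

$$
\Gamma=E\sum_{\text{played rounds}}G,\qquad D=E\sum\mathrm{Var}(m\mid\mathcal R),\qquad B=E\sum(m-f(w))^2,
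$$

where the last two sums run over all samples of step 2.

**Lemma 3:** *For every $N\ge1$,*

$$
\Gamma+D-B\le(1+ET/N)\,P_N, \tag{9}
$$

$$
V-n\epsilon\le n\tau+\Gamma+D/\eta. \tag{10}
$$

The same $D$ appears in both inequalities, so the predictor pays in regret for whatever it learns from the steering. A similar comparison of regret with information is used for bandits in [17].

To prove (9), take a predictor for horizon $N$ with regret at most $P'$, where $P'>P_N$. Its excess loss over any $f$ is at most $P'$ on shorter sequences as well. Indeed, such a sequence can be completed by $x[t]=f(w[t])$, on which $f$ has no loss. Restarting the predictor every $N$ samples therefore gives excess at most $(1+T/N)P'$.

Its prediction $b$ is a function of the record. On a sample of step 2, the conditional expected excess is

$$
E\big[(b-m)^2-(f(w)-m)^2\mid\mathcal R\big]\ge\mathrm{Var}(m\mid\mathcal R)-E\big[(f(w)-m)^2\mid\mathcal R\big].
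$$

On a sample of step 3, it is at least $G$, by (3). The increments are bounded and $ET<\infty$, so we may sum them. Letting $P'\to P_N$ gives (9).

To prove (10), we first bound the information in one sample of step 2. Let $Q_m$ be the law of its three flagged outcomes, and let $\bar m=E[m\mid\mathcal R]$. The function $m\mapsto\mathrm{KL}(Q_m\|Q_{\bar m})$ and its derivative vanish at $\bar m$. On $[-c_j,c_j]$, its second derivative is

$$
\frac{1-q_j}{(1-q_j)^2-(m-q_ju_j)^2}\le\frac1{(1+c_j)(1-c_j-2q_j)}\le\frac1\eta.
$$

Since $Q_{\bar m}$ is the law of the outcome given the record, at each record we have

$$
I(Y;\text{outcome})\le\frac{\mathrm{Var}(m\mid\mathcal R)}{2\eta}. \tag{11}
$$

Let $\mathcal R_t$ be the record just before $Y_t$ is disclosed or emitted. It determines $Y^{t-1}$. Let $\nu_t$ and $G_t$ be the values of $\nu$ and $G$ at $\mathcal R_t$. The final record determines $Y$, so the chain rule for information and (11) give

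$$
H(Y)\le\sum_tH(Y_t\mid\mathcal R_t)+\frac{D}{2\eta}.
$$

Since $H(Y)=\sum_tH(Y_t\mid Y^{t-1})$, Pinsker's inequality yields

$$
E\sum_t(\nu_t^2-\mu_t^2)=E\sum_t(\nu_t-\mu_t)^2\le2\sum_tI(Y_t;\mathcal R_t\mid Y^{t-1})\le\frac D\eta.
$$

Together with (7), this gives $E\sum_tG_t\ge V-n\epsilon-D/\eta$. The played rounds contribute $\Gamma$ to the left side, and the skipped rounds contribute at most $n\tau$. This proves (10). ■

We will also use the case $q_j=0$ of the calculation leading to (11). Let $f\in\mathcal F$ be random, and let the regressors be fixed. Given $f$, let the labels $Y_t=\pm1$ be independent with means $f(z_t)\in[-c,c]$, where $c<1$. Then

$$
S_n\ge E\sum_t\mathrm{Var}(f(z_t)\mid Y^{t-1})\ge2(1-c^2)\,I(f;Y). \tag{12}
$$

### C. Proof of Theorem 3

Put $g_p=r/16$ and $g_{j-1}=\varphi(g_j)$. Predicting zero shows that $r\le2\rho$. Hence $g_j\le\rho/8$ and $\kappa+g_j/16\le1/2$ for all $j$. With $\theta=p/(p+1)$, choose

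$$
q_j=\theta\kappa+\frac{g_j}8,\qquad c_j=\rho-\frac{3g_j}8,\qquad\tau=14g_p.
$$

For each $j$ we have

$$
\frac{g_0}{g_p}=\prod_{i=1}^p\left(\kappa+\frac{g_i}{16}\right)\le2^{1-p}\left(\kappa+\frac{g_j}{16}\right).
$$

Since $2^p\ge p+1$, it follows that

$$
1-c_j-2q_j=\frac{2\kappa}{p+1}+\frac{g_j}8\ge\frac2{p+1}\left(\kappa+\frac{g_j}{16}\right)\ge\frac{g_0}{g_p}.
$$

Thus the parameters are valid, and $1/\eta\le g_p/g_0$. Note also that $g_p/g_0\ge2$.

Next we show that half of the gain pays for the clipping. Define

$$
U_p=7g_p,\qquad U_{j-1}=q_jU_j-\frac{9g_j^2}{64}.
$$

An attempt reaches its $j$th sample with probability $q_1\cdots q_{j-1}$, and there $(m-f(w))^2\le9g_j^2/64$. Moreover $\Gamma\ge\tau\omega\,EK$. Hence $\Gamma/2-B\ge U_0\,EK$.

We claim that $U_j\ge7\theta^{p-j}g_j$, which holds for $j=p$. Suppose it holds for $j$, and put $A=7\theta^{p-j}$. Then $A\ge7/e>9/4$, so

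$$
U_{j-1}\ge A\left(\theta\kappa g_j+\frac{g_j^2}8\right)-\frac{9g_j^2}{64}\ge A\left(\theta\kappa g_j+\frac{g_j^2}{16}\right)\ge A\theta g_{j-1}.
$$

This proves the claim. Therefore $U_0\ge2g_0$, and (8) gives $\Gamma/2-B\ge g_0\,ET$.

Suppose now that $P_n\le ng_0$. Then (9) with $N=n$ gives $\Gamma/2+D\le ng_0$. By (10),

$$
V-n\epsilon\le14ng_p+\frac{g_p}{g_0}\left(\frac\Gamma2+D\right)\le15ng_p.
$$

But $V$ can be arbitrarily close to $S_n=n\epsilon+16ng_p$, which is a contradiction. ■

### D. Proof of Theorem 4

Take $q_j=q$, $c_j=\rho$ and $\tau=0$. Then $B=0$, $\Gamma\ge0$, and $1-\rho^2-4q\le\eta\le1$. By (8), $ET\le2n/q^p\le2qN$. Lemma 3 gives

$$
\eta V\le\Gamma+D\le(1+2q)P_N.
$$

Let $V\to S_n$, and use $\eta/(1+2q)\ge\eta-2q$. ■

## IV. Upper Bounds: Extremal Classes

We now show how far the preceding results are tight, and that their main hypotheses are needed.

**Theorem 5:** *Part (a) concerns a general loss. The other parts concern squared error with samples in $[-1,1]$.*

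*(a) Let the loss and $\mathcal A_0$ be as in Theorem 1, and let $\mathcal X$ have no isolated points. For $a_+,a_-\in\mathcal A_0$, put $s=\min_b\max_{x,\pm}\Delta(b,a_\pm,x)$. For every $p\ge2$ and $\beta>0$, there is a class of order $p$ with values in $\mathcal A_0$ such that $S_n=ns$ and $\limsup_nP_n/n\le\Phi^{p-1}(s)+\beta$.*

*(b) Let $p\ge1$, $\rho\le1$ and $0<\delta\le\min(\rho,1/4)$. There is a class of order $p$, bounded by $\rho$, such that for all $n$,*

$$
S_n\ge\delta n,\qquad P_n\le2n\,\varphi^p(16\delta)+16\delta.
$$

*Its members are piecewise constant, with three regions and one free threshold.*

*(c) For $0<\rho<1$ and $\beta>0$, there is a two-element class of order one, bounded by $\rho$, with $0<\sup_nS_n<\infty$ and $\sup_NP_N\le(1-\rho^2+\beta)\sup_nS_n$.*

*(d) The equivalence of $P_n\le o(n)$ and $S_n\le o(n)$ can fail without fading memory. It can also fail for a class of order two without admissibility.*

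Part (a) shows that the number of iterations in Theorem 1 is correct to within one. In part (b), let $n\to\infty$ and then $\delta\to0$. For $0<\rho<1$, this shows that the supremum of $S_n/P_n$, over horizons and classes of order $p$ bounded by $\rho$, lies between $\kappa^{-p}/32$ and $16\kappa^{-p}$. For $\rho=1$, it shows that the exponent $2^p$ cannot be reduced.

Below we use the Aggregating Algorithm [18]. For squared error on $[-1,1]$, it has regret at most $2\ln M$ against $M$ experts.

### A. Proof of Theorem 5

Given disjoint sets $I_1,\ldots,I_p\subset\mathcal X$, say that a past has *stage* $j\ge1$ if its last $j$ samples lie in $I_1,\ldots,I_j$, in that order. Otherwise it has stage $0$. The stage is well defined by disjointness. One sample takes stage $j$ to $0$, to $1$, or, if $j<p$, to $j+1$.

*Part (a).* Put $g_p=s\ge0$ and $g_j=\Phi(g_{j+1})$. For $1\le j<p$, let $(a_j,u_j,b_j)$ attain the minimum in (4) at $g_{j+1}$. Choose disjoint infinite sets $I_1,\ldots,I_p$, with $I_{j+1}$ so close to $u_j$ that $\Delta(b_j,a_j,x)+g_{j+1}\le g_j+\beta$ on it.

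All competitors take a fixed value $a_0\in\mathcal A_0$ at stage $0$, and the value $a_j$ at stage $j<p$. At stage $p$, they are all the functions from the last sample to $\{a_+,a_-\}$. With side information, a predictor can hold the excess to $s$ per round. An adversary forces $s$ per round by presenting stage-$p$ pasts with distinct last samples. Thus $S_n=ns$.

For prediction, use $a_0$ at stage $0$, use $b_j$ at stage $j<p$, and use the minimizer defining $s$ at stage $p$. Assign potential $0$ to stages $0$ and $1$, and potential $g_j$ to each stage $j\ge2$. At every step, the excess loss plus the change in potential is at most $g_1+\beta$. Summing proves (a).

*Part (b).* Put $g_p=16\delta$ and $g_j=\varphi(g_{j+1})$, so that $g_0\le\cdots\le g_p\le4$. Take disjoint open intervals $I_1,\ldots,I_p\subset[1-\xi,1]$, where $\xi=g_0/32\le1/8$. Every competitor equals $-\rho$ below stage $p$. At stage $p$, it equals $\delta$ or $-\delta$ according to whether the last sample exceeds a free threshold in $I_p$.

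With side information, the adversary bisects the interval of remaining thresholds. It chooses a label $\pm1$ at distance at least $1$ from the prediction. Some threshold agrees in sign with all the labels, so $S_n\ge n(1-(1-\delta)^2)\ge\delta n$.

For prediction, assign potential $0$ to stage $0$, and $g_j$ to each stage $j\ge1$. At stage $j<p$, predict $-\rho+g_{j+1}/4$. The excess loss is then exactly

$$
g_j-g_{j+1}(1+x)/2.
$$

The next potential is zero unless $x\ge1-\xi$, and it is at most $g_{j+1}$. So the excess plus the next potential is at most $g_j+2\xi$.

At stage $p$, predict $2\delta$. The excess is at most $3\delta^2-4\delta x+2\delta|x|$. This is negative for $x\ge1-\xi$, and it never exceeds $7\delta$. So the excess plus the next potential is at most $g_p$. Summing over time gives $P_n\le n(g_0+2\xi)+g_p$, which proves (b).

*Part (c).* Let $f_\pm=\rho-\delta\pm\delta$ after a nonzero sample, and $f_\pm=\pm\xi$ after a zero sample. We choose $\delta$ small, and then $\xi$ much smaller. Apply (12) to a past ending in zero, with $f$ uniform on the two functions. This gives $\sup_nS_n\ge2(1-\xi^2)\ln2$, while aggregation gives $S_n\le2\ln2$.

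For prediction, put $\lambda=1/(2(1-\rho^2)+\beta)$. Let $Z_\pm=\frac12e^{\lambda R_\pm}$, where $R_\pm$ is the accumulated excess over $f_\pm$. Put $Z=Z_++Z_-$ and $\pi_\pm=Z_\pm/Z$. Let $\bar f$ and $v$ be the mean and variance of the two current values under these weights. Thus $v=4\pi_+\pi_-d^2$, where $d$ is $\delta$ or $\xi$.

Predict $\bar f-2\lambda\bar fv$. The excess over the value $\bar f+h$ is

$$
4\lambda\bar fv(x-\bar f)+2(x-\bar f)h-h^2+O(v^2).
$$

Here $h$ has mean zero and variance $v$, and $|h|\le2d$. By Taylor expansion, $\ln Z$ changes by

$$
\lambda v\big[2\lambda(x^2-\bar f^2)-1+O(d)\big], \tag{13}
$$

with an implied constant depending only on $\lambda$.

After a nonzero sample, $\bar f=\rho+O(\delta)$. For small $\delta$, the bracket in (13) is then below a negative constant, so $\ln Z$ falls by at least a constant times $\pi_+\pi_-\delta^2$.

After a zero sample, the bracket is negative if $x=0$. If $x\ne0$, then $\ln Z$ rises by at most $O(\pi_+\pi_-\xi^2)$, and $\pi_+\pi_-$ changes by a factor $e^{O(\xi)}$. The following step, if there is one, comes after a nonzero sample. It cancels this rise when $\xi/\delta$ is small enough.

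Hence $\ln Z\le O(\xi^2)$ at all times, and $P_N\le(\ln2+O(\xi^2))/\lambda$ for all $N$. Taking $\xi$ small proves (c).

*Part (d).* In (b), take $\rho=\delta=1/4$. Let $\mathcal F_p$ consist of $2^p$ thresholds that support $p$ bisections, and let $\mathcal F=\bigcup_p\mathcal F_p$. Then $S_n(\mathcal F)\ge n/4$. Stage $p$ occurs at most once in any $p$ consecutive times. So for $p>k$, a member of $\mathcal F_p$ differs from the constant $-1/4$ at most $\lceil n/k\rceil$ times. Aggregating this constant with $\mathcal F_1,\ldots,\mathcal F_k$ gives

$$
P_n\le2(k+1)\ln2+4\lceil n/k\rceil,
$$

which is $O(\sqrt n)$ for $k=\lceil\sqrt n\rceil$.

For the second statement, take $p=2$ in (b), and replace the value $-\rho$ by the inadmissible value $3$. Still $S_n\ge\delta n$. The zero predictor has excess at most $-3$ below stage $2$, and at most $2\delta$ at stage $2$. Stage $2$ never occurs twice in a row, so $P_n\le2\delta$. ■

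## V. Piecewise Linear Prediction: Arbitrary Partitions

Let $\mathcal P$ be a nonempty family of partitions of $[-1,1]^p$, each with at most $J$ regions. Fix $W>0$. Let $\mathcal F(\mathcal P)$ consist of the order-$p$ predictors that are affine on each region of some partition in $\mathcal P$. We require the coefficient vector in each region, including the constant term, to have Euclidean norm at most $W$. Let $k$ be the Littlestone dimension of the family of all regions, that is, $\mathrm{fat}_1$ of their indicator functions.

**Theorem 6:** *Under squared error on $[-1,1]$, the class $\mathcal F(\mathcal P)$ satisfies the following.*

*(a) If $k=\infty$, then $\liminf_nP_n/n>0$.*

*(b) If $k<\infty$, then $P_n\le(p+1+2k)J\ln(n+1)+JW^2$.*

*(c) If $\mathcal P$ is finite, and one of its partitions has $J$ regions with nonempty interior, then*

$$
P_n=(p+1)J\ln n+O(\ln\ln n),
$$

*where the implied constant may depend on $p$, $\mathcal P$ and $W$.*

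Part (c) applies to the prunings of a context tree with at most $J$ leaves, provided one of them has $J$ regions with nonempty interior. The leading term of [2, Theorem 4] is therefore optimal at every order. Part (a) shows that even one boundary ranging freely over a continuum of thresholds rules out universal prediction.

### A. Proof of Theorem 6

For (a), put $\delta=\min(W,1/2)$. Consider the members that equal $\delta$ on one region and $-\delta$ elsewhere. This subclass has $\mathrm{fat}_{2\delta}=\infty$, so Theorem 2 applies to it. Enlarging a class cannot reduce $P_n$.

For (b), we use two known results.

- For $d$ features and labels in $[-1,1]$, the linear forecaster of [18] has regret at most $\|\vec c\,\|^2+d\ln(n+1)$ against every coefficient vector $\vec c$.
- For a family of sets of Littlestone dimension $k$, there are at most $(n+1)^k$ sequential rules, depending only on the regressors, with the following property. For every set in the family and every sequence of $n$ regressors, some rule reports membership without error [14].

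A $J$-tuple of rules assigns each regressor to the first index whose rule accepts it, or to index $1$ if none does. Run one linear forecaster for each index. For every partition in $\mathcal P$, some tuple reproduces it on the observed sequence. Aggregating the at most $(n+1)^{kJ}$ tuples proves (b).

For (c), put $d=(p+1)J$. Aggregating directly over $\mathcal P$ gives

$$
P_n\le d\ln(n+1)+JW^2+2\ln|\mathcal P|.
$$

For the lower bound, choose $p+1$ affinely independent points in each of the $J$ regions. Let $\mathcal F_\rho$ be the subclass bounded by $\rho$. There is a $c\in(0,1]$ such that, for all small $\rho$, every vector in $[-c\rho,c\rho]^d$ is the vector of values of a member of $\mathcal F_\rho$ at these points.

Draw this vector uniformly, and present each point $m$ times, with labels as in (12). Each sample mean has mean squared error at most $1/m$. So each coordinate has conditional differential entropy at most $\frac12\ln(2\pi e/m)$, while its prior entropy is $\ln(2c\rho)$. By (12),

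$$
S_{dm}(\mathcal F_\rho)\ge(1-\rho^2)\,d\,\ln\frac{2c^2\rho^2m}{\pi e}.
$$

For large $n$, take $q=\rho^2=1/\ln n$ and $m=\lfloor nq^{p+1}/d\rfloor$. Theorem 4 gives

$$
P_n\ge\left(1-\frac7{\ln n}\right)S_{dm}(\mathcal F_\rho)\ge d\ln n-d(p+2)\ln\ln n-O(1).\qquad\blacksquare
$$

## VI. Conclusions

We have compared prediction of an individual sequence with regression on adversarial side information. For continuous losses on compact spaces, and fading-memory classes with values in a compact admissible set, the same classes allow sublinear regret in both problems. For squared error and finite order, one iterated quadratic gives the worst-case gap up to absolute constants. When the competitors stay away from the amplitude limit, the two regrets have the same order for every class, and the optimal constant at a dilated horizon is $1-\rho^2$.

For competitors that reach the amplitude limit, our comparison is sharp in the worst case, but it does not determine the rate of each individual class. That question remains open, as does the characterization of classes that are not steerable.
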